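\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cat}{\mathit{Cat}}
\newcommand{\nullv}{\texttt{undef}}
\newcommand{\pc}{\mathbf{pc}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\test}{\mathsf{Test}}
\newcommand{\tree}{\mathsf{tree}}
\newcommand{\inlinetitle}[1]{\smallskip\noindent\textbf{#1.}}

\title{Lower Bounds and a Catalog Dichotomy for Parameterized Soundness of Data-Aware BPMN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Calvanese, Ghilardi, Gianola, Montali and Rivkin introduced DABs, a data-aware extension of BPMN. They decide safety for all instances of an acyclic read-only catalog at once, provided the repository is bounded or accessed locally. We determine how far these results extend to \emph{soundness}, understood as the option to complete from every reachable state. Call a catalog a \emph{forest} if it is acyclic and no table has two non-key columns of infinite type. For DABs with a bounded repository (the bound given in unary), we classify every fixed catalog. Soundness is \textsc{PSpace}-complete over forests of height at most $1$, co-$(h{-}1)$-\textsc{NExpTime}-complete over forests of height $h\ge 2$, and undecidable over all other catalogs. The lower bounds need no repository and only one task in one loop. For local DABs with an unbounded repository, soundness is \textsc{Ackermann}-complete if the catalog is a forest, insertion has multiset semantics, and no conditional update is iterated. It becomes undecidable when any one of these three conditions is dropped.
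\end{abstract}

\section{Introduction}

A process that reads a database is usually designed before the content of that database is known. Much of the work on data-aware processes therefore addresses \emph{parameterized} problems, in which a property must hold for every instance of the read-only data \cite{DLV16,RAS}. Calvanese et al.~\cite{DAB} brought this approach to BPMN. Their model, DAB, combines a block-structured diagram with case variables, a read-only \emph{catalog}, and a read-write \emph{repository}. They decide safety by SMT-based backward reachability when the catalog is acyclic and the repository is either bounded or accessed one tuple at a time. They leave properties beyond safety as an open direction. For processes with variables and a read-only database, later work covers linear-time properties \cite{GMW24}.

The standard correctness notion for business processes, however, is \emph{soundness} \cite{Aalst97}. Its central requirement is a branching-time property: whatever has happened so far, the case can still be completed. Soundness has been studied for processes with variables but no database \cite{LFM18,FMW22}, for processes that evolve a given initial database \cite{MC16}, and for reset workflow nets \cite{Reset24}. In the parameterized setting, general branching-time verification is known to be undecidable \cite{DSV07}. To our knowledge, no earlier result identifies the schemas over which parameterized soundness is decidable, or gives its complexity. In \cite{DAB}, the running example is argued to be sound because it is block-structured and can complete. In the presence of data this inference fails (Example~\ref{ex:hiring}).

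We therefore ask: \emph{for which of the DABs with decidable safety can soundness be decided too, and at what cost?}

Our \emph{first contribution} is a dichotomy on catalogs. For DABs with a bounded repository, soundness over a catalog is decidable exactly when that catalog is a forest. A single table with a key and two string columns already makes it undecidable.

Our \emph{second contribution}, and the main technical one, is the exact complexity over every fixed forest. It depends only on the height, and each level from the second onward costs one exponential. The same holds for the size of the smallest catalog instance that exposes an error. By contrast, safety without a repository is in \textsc{PSpace} over every fixed acyclic catalog \cite{RAS}.

Our \emph{third contribution} concerns local DABs with an unbounded repository. We give three conditions under which soundness is \textsc{Ackermann}-complete, and show that none can be dropped. In particular, the choice between the two insertion semantics of \cite{DAB} separates a decidable problem from an undecidable one.

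Several ideas come from elsewhere. Tree-shaped schemas appear in \cite{RAS} as a sufficient condition for deciding safety. Our upper bounds use the familiar pruning of bounded-height trees \cite{GH15}. Our lower bounds view soundness as containment between two recursive queries, a problem that is undecidable for Datalog \cite{Shmueli93} and has been studied on labelled trees \cite{FGS14,MOW15}. They use nested counters in the style of \cite{Stockmeyer74,FG04}. The difficulty here is to lose no exponential although guards are existential and the fixed catalog may offer no labels. For unbounded repositories we rely on results about vector addition systems, and adapt the simulation of zero tests by transfers \cite{DFS98} and by fresh names \cite{RF11}.

\section{Data-aware BPMN}

We recall what we need from \cite{DAB}. Types are \emph{id types} or \emph{primitive types}. Each type contains $\nullv$ and at least one other value. Id types are infinite, while primitive types may be finite or infinite. Booleans and an infinite type of strings are available. Values can only be compared for equality. We write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

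\subsection{The Data Schema}

A \emph{catalog} $\cat$ is a finite set of relation schemas. The first attribute of each relation is its primary key, and different relations have keys of different id types. Every other attribute of id type is a foreign key. An \emph{instance} $I$ of $\cat$ is a finite set of rows satisfying these constraints. A data schema adds \emph{repository} relations and finitely many \emph{case variables}.

We follow the conventions of the artifact systems \cite{RAS} into which DABs are translated. Catalog rows do not contain $\nullv$. Variables of id type range over $\nullv$ and the identifiers in $I$, which include any identifiers used as constants. Variables of primitive type range over their whole domain.

\begin{definition}
The \emph{type graph} of $\cat$ has the infinite types occurring in $\cat$ as vertices. For every relation $R$ and non-key attribute $a$ of $R$ of infinite type, it has one edge from the key type of $R$ to the type of $a$. The catalog is a \emph{forest} if this multigraph is acyclic and every vertex has at most one outgoing edge. Its \emph{height} is the largest number of edges on a path ($0$ if there are none).
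\end{definition}

\begin{example}
The job hiring catalog of \cite{DAB} consists of $\rel{JobCategory}(\rel{Jcid})$ and $\rel{User}(\rel{Uid},\rel{Name},\rel{Age})$, where names are strings. It is a forest of height $1$ if ages form a finite type, and it is not a forest otherwise. A catalog of interview slots that refer to positions, which in turn refer to job categories, is a forest of height $2$.
\end{example}

\subsection{Tasks and Process Schema}

A \emph{guard} is a union of conjunctive queries with equalities and atomic negation. It may mention constants and case variables, and it is \emph{repo-free} if it has no repository atom. Each task or catching event has a guard as its \emph{precondition}. It fires by picking an answer and applying an effect of one of three kinds.
\begin{itemize}
\item An \emph{insert\&set} rule inserts a tuple into the repository and assigns case variables. Either part may be missing; without insertion it is a \emph{set} rule.
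\item A \emph{delete\&set} rule removes a tuple that is present and assigns case variables.
\item A \emph{conditional update} rewrites all tuples of one relation, by a case distinction on repo-free filters.
\end{itemize}
The first two kinds use only answer variables and constants. \emph{Multiset} insertion always adds a tuple. \emph{Set} insertion overwrites a tuple with the same key, and by default the key is the whole tuple. An \emph{atomic} task picks the answer and applies the effect in one step, whereas a nonatomic one stores the answer in between.

A DAB $\M$ arranges tasks in a block-structured diagram. The lifecycle states of its blocks form a finite \emph{control assignment}, and gateways test conditions on case variables. Our constructions use only sequences, choices, loops and the \emph{forward exception} block. In the latter, a subprocess can be interrupted at any moment by a boundary timer, which diverts the case to a handler.

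A DAB is \emph{repo-bounded} if its repository can store at most $b$ tuples, where $b$ is part of the input and given in unary. This is the setting of \cite[Theorem~2]{DAB}. The setting of \cite[Theorem~3]{DAB} is the following.\footnote{We read that theorem according to the locality principle stated with it. Its printed conditions do not explicitly exclude answer variables in $\chi$, deletion of a tuple other than $\bar y$, or nonatomic tasks. Each of these can relate different tuples, and we exclude them. The updates in our lower bounds satisfy both readings.}

\begin{definition}
A DAB is \emph{local} if its tasks are atomic and each update has one of these forms.
\begin{description}
\item[(L1)] An insert\&set or set rule with a repo-free precondition.
\item[(L2)] A delete\&set or set rule that assigns all case variables, where each disjunct of the precondition has the form $\chi\land R(\bar y)\land\xi$. Here $R$ is a repository relation, and $\chi,\xi$ are repo-free. Case variables occur only in $\chi$, and $\chi$ contains no answer variable and no variable of $R(\bar y)\land\xi$. A delete\&set rule deletes $\bar y$ from $R$. In a set rule, $R(\bar y)$ may be absent.
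\item[(L3)] A conditional update with a Boolean repo-free precondition, whose effect mentions no case variable.
\end{description}
\end{definition}

A conditional update is \emph{iterated} if it is nested in a loop, in a backward exception block, or in the handler of a non-interrupting event. Otherwise it fires at most once in each run.

\subsection{Execution Semantics and Soundness}

Fix an instance $I$. A \emph{snapshot} consists of the control assignment, the values of the case variables, the repository content, and the answers stored by running nonatomic tasks. Initially the repository is empty and all case variables are $\nullv$.

\begin{definition}
A DAB $\M$ is \emph{sound on $I$} if, from every snapshot reachable over $I$, one can reach a snapshot in which the root block is completed. It is \emph{sound} if it is sound on every instance of its catalog.
\end{definition}

Soundness thus means the option to complete. We do not require the absence of dead tasks: whether a task can fire over some instance is a reachability question of the kind treated in \cite{DAB}.

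\begin{example}\label{ex:hiring}
The hiring process of \cite{DAB} collects applications in a loop. When stopped, it marks the eligible ones by a conditional update and selects a winner among them. It is block-structured and can complete. Yet if it is stopped before any application arrives, the selection task has no answer and the case is stuck. That paper sets this situation aside by assuming that some applicant is eligible. A soundness check is what would reveal the need for the assumption.
\end{example}

\section{Parameterized Verification of Soundness}

\subsection{Verification Results}

We write $j$-\textsc{NExpTime} for nondeterministic time $\exp_j(n^{O(1)})$. The classes \textsc{Tower} and \textsc{Ackermann} are those of \cite{Schmitz16}, with elementary and primitive recursive reductions respectively.

\begin{theorem}\label{thm:bounded}
Fix a catalog $\cat$. Under either insertion semantics, soundness of repo-bounded DABs over $\cat$ is
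\begin{enumerate}
\item[(a)] \textsc{PSpace}-complete, if $\cat$ is a forest of height at most $1$;
\item[(b)] co-$(h{-}1)$-\textsc{NExpTime}-complete, if $\cat$ is a forest of height $h\ge2$;
\item[(c)] undecidable, and not even recursively enumerable, otherwise.
\end{enumerate}
The lower bounds hold for DABs that have no repository and consist of one atomic task in one loop.
\end{theorem}

Intuitively, a run that uses only existential guards survives when rows are added to the catalog. Safety can therefore be checked as if every row that a guard asks for were present. A case may instead be stuck because rows are \emph{missing}. A witness of unsoundness must be rich enough to reach some snapshot and poor enough to prevent completion from it. We show that these two demands together can pin down very large structures.

\begin{corollary}\label{cor}
The following hold for repo-bounded DABs.
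\begin{enumerate}
\item[(a)] If a forest catalog is part of the input, soundness is \textsc{Tower}-complete.
\item[(b)] Fix a forest of height $h\ge2$. An unsound DAB of size $n$ is unsound on an instance with at most $\exp_{h-1}(n^{O(1)})$ rows. For each $p\ge1$, some unsound DAB of size polynomial in $p$ is sound on all instances with fewer than $\exp_{h-1}(p)$ rows.
\item[(c)] The classification of Theorem~\ref{thm:bounded} also holds for checking, over all instances, a CTL formula whose atoms are Boolean guards and lifecycle states.
\end{enumerate}
\end{corollary}

When the repository is unbounded, two further features of the model matter.

\begin{theorem}\label{thm:local}
Soundness is \textsc{Ackermann}-complete for local DABs that have a forest catalog (fixed or part of the input), multiset insertion, and no iterated conditional update. It is undecidable for local DABs in each of these cases:
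\begin{enumerate}
\item[(a)] any fixed non-forest catalog, and no repository;
\item[(b)] iterated conditional updates, multiset insertion, and no catalog;
\item[(c)] set insertion, no conditional updates, and no catalog.
\end{enumerate}
\end{theorem}

The hiring process, with atomic tasks, multiset insertion and a finite type of ages, belongs to the decidable class. In practice one may want to disregard some instances, such as those with no job category. All our upper bounds remain valid if the input includes a first-order sentence $\Phi$ over $\cat$ and only instances satisfying $\Phi$ are considered. The lower bounds do not use $\Phi$.

\subsection{Small Instances of Forest Catalogs}

Let $\cat$ be a forest of height $h$, and fix a threshold $m\ge1$. We show that every instance can be replaced by a small one that $m$ variables cannot tell apart from it.

\inlinetitle{Instances as trees} Call $\nullv$ and the values of finite types \emph{rigid}. The \emph{nodes} of an instance $I$ are its identifiers and the non-rigid values of the primitive types in use. The \emph{label} of a node is its type together with, for an identifier, the values of the finite attributes in its row. The \emph{parent} of an identifier is the value of the infinite non-key attribute in its row, if there is one. All other nodes are children of an extra root $\top$.

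The \emph{profile} of a node, and of $\top$, is defined bottom-up. It records the label and, for each profile $\pi$, the number of children with profile $\pi$, capped at $m$.

Let $\bar c$ list the constants of the input. The \emph{truncation} $I^\circ$ is the finite structure that keeps, in each infinite primitive type, only $\nullv$, the values occurring in $I$ or $\bar c$, and $m$ further values. Truncation changes no profile. A DAB runs over $I^\circ$ by letting its variables range over these smaller domains.

Consider two instances or truncations, and tuples $\bar a$ and $\bar b$ of equal length, one from each. We write $\bar a\sim\bar b$ if
\begin{itemize}
\item $a_i=b_i$ whenever one of the two is rigid, and
\item on nodes, $a_i\mapsto b_i$ extends to a profile-preserving isomorphism between the subtrees formed by these nodes, their ancestors and $\top$.
\end{itemize}
We call these subtrees the \emph{spans} of the tuples. The relation $\sim$ is inherited by corresponding subtuples.

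\begin{lemma}\label{lem:game}
Let $\bar a\sim\bar b$. If $|\bar a|<m$, then for every $a$ there is $b$ with $\bar aa\sim\bar bb$, and symmetrically. Hence $\bar a$ and $\bar b$ satisfy the same constant-free first-order formulae over $\cat$ of quantifier rank at most $m-|\bar a|$.
\end{lemma}

\begin{proof}
If $a$ is rigid or lies in the span of $\bar a$, take $a$ itself or its image. Otherwise let $v$ be the lowest ancestor of $a$ in the span, and let $u$ be the child of $v$ on the way to $a$. Let $j$ be the number of children of $v$ in the span that have the profile of $u$. Then $j\le|\bar a|<m$, and $v$ has at least $j+1$ children with this profile. So does the image of $v$, and exactly $j$ of them lie in the span of $\bar b$. Map $u$ to another one. Then follow the path from $u$ down to $a$, each time choosing a child with the required profile.

An atom $R(\bar x)$ only speaks about the label and parent of $x_1$. So $\sim$ preserves atoms and equalities, and the second claim follows by induction on formulae. \qed
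\end{proof}

Constants are handled by including $\bar c$ in the tuples.

\begin{lemma}\label{lem:small}
Let $|\bar c|\le m$, and let $N$ be the number of possible profiles of nodes whose type occurs in $\cat$. For every instance $I$ there is an instance $J$ with at most $(mN+1)^{h+1}$ rows such that $\bar c\sim\bar c$ holds between $I$ and $J^\circ$. For fixed $\cat$, this bound is polynomial in $m$ if $h\le1$, and at most $\exp_{h-1}(m^{O(1)})$ if $h\ge2$.
\end{lemma}

\begin{proof}
Going top-down, keep $m$ children of each profile, or all of them if there are fewer. Delete the rows in the subtrees of the other children. The result $J$ satisfies the foreign keys, and every kept node keeps its profile. A discarded primitive value becomes childless. This does not affect the profile of $\top$, since its type already had infinitely many childless values. Identifiers lie at depth at most $h+1$, which gives the bound on rows.

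By Lemma~\ref{lem:game}, $\bar c\sim\bar d$ for some $\bar d$ in $J$. Rename the values of $J$ so that $\bar d$ becomes $\bar c$, and truncate.

Let $\lambda$ be the number of labels of types in $\cat$. Let $N_j$ count the profiles of those types at which no path of more than $j$ edges ends. Then
\[
N_0\le\lambda,\qquad N_{j+1}\le\lambda\,(m+1)^{N_j}.
\]
For fixed $\cat$, it follows that $N_1$ is polynomial in $m$ and $N_j\le\exp_{j-1}(m^{O(1)})$. Finally, $N=N_h$. \qed
\end{proof}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:bounded}]
Let $n$ be the size of the input. Count the sizes of the repository relations as part of the control assignment. A snapshot is then a control assignment together with a tuple $\bar s$ of $k=n^{O(1)}$ values. For given control assignments before and after a step, the step relation is a first-order formula over $\cat$ in $(\bar c,\bar s,\bar s')$, of quantifier rank at most $n$. Indeed, repository atoms and effects unfold over the at most $b$ stored tuples, so only the variables of guards and filters are quantified.

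Set $m=|\bar c|+2k+n$, and take two structures with $\bar c\sim\bar c$. Relate two snapshots if their control assignments agree and $\bar c\bar s\sim\bar c\bar t$. If $\bar s$ steps to $\bar s'$, Lemma~\ref{lem:game} gives $\bar t'$ with $\bar c\bar s\bar s'\sim\bar c\bar t\bar t'$, and shows that $\bar t$ steps to $\bar t'$. The relation is thus a bisimulation. It relates the initial snapshots and preserves completion. So the two structures agree on the soundness of $\M$, and by Lemma~\ref{lem:game} also on $\Phi$.

This applies to $I$ and $J^\circ$ in Lemma~\ref{lem:small}, and to any $J$ and its own truncation. Hence $\M$ is unsound if and only if it is unsound on $J^\circ$ for some $J$ within the bound of that lemma. Guess $J$. If $h\ge2$, build the graph of all snapshots over $J^\circ$ and inspect it, in time $\exp_{h-1}(n^{O(1)})$. If $h\le1$, then $J^\circ$ and each snapshot have polynomial size. Guess a snapshot, and check in polynomial space that it is reachable and cannot complete. The sentence $\Phi$ is evaluated within the same bounds. \qed
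\end{proof}

\subsection{Lower Bounds without a Repository}

A \emph{program} is a finite graph of locations, with an entry and an exit, over a tuple $\bar x$ of typed variables. Each edge carries a conjunctive query $\gamma(\bar x,\bar x')$ over $\cat$, with equalities and disequalities, that relates old and new values. The program \emph{succeeds} on $I$ if the exit can be reached from the entry, starting with all variables $\nullv$. We describe programs by nondeterministic assignments (``pick'') and tests (``check'').

\begin{lemma}\label{lem:two}
From programs $A$ and $B$ one can build in polynomial time a DAB that is unsound on $I$ exactly when $A$ succeeds on $I$ and $B$ does not. It has no repository and consists of one atomic task in one loop.
\end{lemma}

\begin{proof}
Take the disjoint union of the two graphs and a new location $\texttt{done}$. Add unconditional edges
\begin{itemize}
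\item to $\texttt{done}$, from every location of $A$ and from the exit of $B$;
\item to the entry of $B$, from the exit of $A$ and from every location of $B$, resetting all variables to $\nullv$.
\end{itemize}
Store the location in a case variable $\pc$, naming the entry of $A$ by $\nullv$. The precondition of the task is the union, over all edges from $q$ to $q'$ with label $\gamma$, of the queries $\pc=q\land\mathit{pc}'=q'\land\gamma$. Its effect assigns the primed variables to the case variables. The loop exits if and only if $\pc=\texttt{done}$. Every other location has an unconditional edge, so the task never blocks.

From a location of $A$ the case can always complete. A location of $B$ is reachable if and only if $A$ succeeds. If $B$ succeeds, the case can complete from there by restarting $B$. Conversely, if it can complete from there, the part of the run after the last reset contains a successful run of $B$. \qed
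\end{proof}

The lower bound in Theorem~\ref{thm:bounded}(a) follows at once. Let $A$ simulate a polynomial-space Turing machine in Boolean variables, and let $B$ never succeed.

\inlinetitle{Catalogs that are not forests} Here $B$ forces a definable relation to be a partial injection, and $A$ uses it to count. A \emph{two-counter machine} has increments, decrements (blocked at zero) and zero tests. It \emph{halts} if it can go from its initial to its final state, with both counters zero at either end. Halting is complete for the recursively enumerable sets \cite{Minsky67}.

\begin{proof}[of Theorem~\ref{thm:bounded}(c)]
We first define a query $\sigma(x,y)$ on the identifiers of a relation $R$. For each $L\ge2$ we also define an instance $I_L$ on which $\sigma$ is a permutation with an orbit of size at least $L$. Give every relation $2L$ rows, and choose $2L$ defined values in each infinite primitive type. In each case number them $0,\dots,2L-1$. Attributes not specified below get arbitrary legal values.

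Suppose that some $R$ has two non-key attributes $f,g$ of infinite type. Let
\[
\sigma(x,y)\ \equiv\ \exists z\,\bigl(z\ne x\land z\ne y\land f(x)=f(z)\land g(z)=g(y)\bigr),
\]
written with three $R$-atoms. In row $j$ of $R$, let $f$ have value number $\lfloor j/2\rfloor$, and let $g$ have value number $\lceil j/2\rceil\bmod L$. Then $\sigma$ sends even $j$ to $j+2$ and odd $j$ to $j-2$, modulo $2L$.

Otherwise the type graph has a simple cycle, which consists of foreign keys. Take $R$ on it, and let $\sigma(x,y)$ say that following the cycle once leads from $x$ to $y$. Let one foreign key of the cycle map row $j$ to row $j+1 \bmod 2L$, and let the others map row $j$ to row $j$.

Program $B$ checks that some identifier has two distinct $\sigma$-successors or two distinct $\sigma$-predecessors. Program $A$ picks an identifier $o$ of $R$, sets $x_1=x_2=o$, and simulates a given two-counter machine:
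\begin{itemize}
\item an increment replaces $x_i$ by some $y\ne o$ with $\sigma(x_i,y)$;
\item a decrement checks $x_i\ne o$ and replaces $x_i$ by some $y$ with $\sigma(y,x_i)$;
\item a zero test checks $x_i=o$.
\end{itemize}
It exits from the final state after checking $x_1=x_2=o$.

If $B$ fails, then $\sigma$ is a partial injection. By induction on the run, when counter $i$ has value $v$ we have $x_i=\sigma^v(o)$ and $\sigma^j(o)\ne o$ for $0<j\le v$. All tests are thus correct, and $A$ succeeds only if the machine halts. Conversely, if the machine halts with counters below $L$, then on $I_L$ program $A$ succeeds and $B$ fails. So the DAB of Lemma~\ref{lem:two} is sound if and only if the machine does not halt. \qed
\end{proof}

\inlinetitle{Long words in forests} Now let $\cat$ be a forest of height $h\ge2$, and let $S_0\to S_1\to\dots\to S_h$ be a longest path in its type graph. Nodes of type $S_j$ have \emph{level} $j$. For the rest of this subsection, the children of a level-$j$ node are its children of level $j-1$. A single catalog atom expresses this relation.

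Fix $r\ge3$, and put $\ell_2=r$ and $\ell_{j+1}=2^{\ell_j-1}$. By induction,
\begin{equation}\label{eq:growth}
\ell_j\ \ge\ \exp_{j-2}(r-2)+2 .
\end{equation}
We write a binary word of length $\ell_j$ as $a\cdot i$. Here $a$ is its first bit, and its \emph{position} $i<\ell_{j+1}$ is the number spelled by the other bits, least significant first. Nodes of level $j$ represent words of length $\ell_j$ as follows.
\begin{itemize}
\item A level-$2$ node \emph{carries} $v\in\{0,1\}^r$ if it has $2r$ distinct children $y_i,z_i$ ($0\le i<r$) such that $y_i$ has at least $4i+1-v_i$ children and $z_i$ has at least $4i+2+v_i$ children.
\item A level-$(j{+}1)$ node \emph{carries} $v\in\{0,1\}^{\ell_{j+1}}$ if, for every $i<\ell_{j+1}$, one of its children carries $v_i\cdot i$.
\end{itemize}
These conditions only ask for the presence of rows, so a node may carry no word or several. Call it \emph{ambiguous} if it carries several.

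\begin{lemma}\label{lem:trees}
For $2\le j\le h$ and $v\in\{0,1\}^{\ell_j}$, there is a finite tree $\tree(v)$ without ambiguous nodes whose root has level $j$ and carries $v$.
\end{lemma}

\begin{proof}
For $j=2$, take exactly $2r$ children, with exactly the stated numbers of children. Suppose that the root also carries $w$. The thresholds for $w$ and for $v$ have the same sum, namely $\sum_{i<r}(8i+3)$. So all thresholds for $w$ are met with equality, and the two sets of thresholds coincide. Since $4i$ is a threshold exactly when bit $i$ is $1$, we get $w=v$.

For level $j+1$, give the root one subtree $\tree(v_i\cdot i)$ for each $i<\ell_{j+1}$. \qed
\end{proof}

The next lemma compares carried words using existential guards only. An \emph{automaton} is a nondeterministic finite automaton that reads two binary words of equal length in lockstep.

\begin{lemma}\label{lem:test}
For $2\le j\le h$ and an automaton $\N$, one can construct in time $2^{O(j)}(r+|\N|)^{O(1)}$ a subprogram $\test_j[\N](x,y)$ with the following property. If no node of level below $j$ is ambiguous, then it can terminate on level-$j$ nodes $x,y$ if and only if they carry words $v,w$ such that $\N$ accepts $(v,w)$. It modifies only variables of its own.
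\end{lemma}

\begin{proof}
For $j=2$, pick $v$ and $w$ in $2r$ Boolean variables and run $\N$ on them. Pick $2r$ distinct children of $x$. For each of them, branch on the relevant bit of $v$ and check its threshold, by a query with at most $4r$ pairwise distinct variables. Do the same for $y$ and $w$.

For the inductive step we use seven fixed automata. On input $(a\cdot i,\ a'\cdot i')$:
\begin{itemize}
\item $\mathsf{first}$ accepts if $i=0$, and $\mathsf{last}$ accepts if all bits of $i$ are $1$;
\item $\mathsf{next}$ accepts if $i'=i+1$;
\item for bits $\alpha,\beta$, $\mathsf{same}_{\alpha\beta}$ accepts if $i=i'$, $a=\alpha$ and $a'=\beta$.
\end{itemize}
The subprogram $\test_{j+1}[\N](x,y)$ keeps a state of $\N$ in a variable and works as follows.
\begin{enumerate}
\item Pick an initial state and a child $x'$ of $x$. Call $\test_j[\mathsf{first}](x',x')$.
\item Pick a child $y'$ of $y$ and bits $\alpha,\beta$. Call $\test_j[\mathsf{same}_{\alpha\beta}](x',y')$, and take a transition of $\N$ on $(\alpha,\beta)$.
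\item Either call $\test_j[\mathsf{last}](x',x')$, check that the state is accepting, and terminate; or pick a child $x''$ of $x$, call $\test_j[\mathsf{next}](x',x'')$, set $x'=x''$, and go to step~2.
\end{enumerate}
Suppose that no node of level at most $j$ is ambiguous. Then the calls are correct, and each node that passes a call carries exactly one word. In a terminating run, the successive values of $x'$ and $y'$ therefore have positions $0,1,\dots,\ell_{j+1}-1$. The bits $\alpha$ and $\beta$ spell words carried by $x$ and $y$, and $\N$ accepts this pair. Conversely, children that witness two such words provide a terminating run. Inlining the seven calls gives the size bound. \qed
\end{proof}

The lemma assumes nothing about level $j$ itself. This is what lets $B$ detect ambiguity: it can do so at the lowest level where ambiguity occurs.

We reduce from tiling. Given a finite set of tiles with horizontal and vertical compatibility relations, a \emph{$K$-tiling for a word $w$} of tiles is a compatible tiling of the torus $\mathbb{Z}_K^2$ that has $w_i$ in cell $(i,0)$ for all $i<|w|$. We use \cite[Theorem~6.1.2]{BGG97}. It applies to nondeterministic one-tape Turing machines in a normal form that costs polynomial overhead. For each such machine it gives a tile set and a linear-time map from inputs to words $w$, with two properties. If the input is accepted in time and space $\tau$, then $w$ has a $K$-tiling for all $K\ge\tau+2$. If the input is not accepted, then $w$ has no $K$-tiling for any $K\ge2$.

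\begin{proof}[of the lower bound in Theorem~\ref{thm:bounded}(b)]
Take such a machine for a language in $(h{-}1)$-\textsc{NExpTime}, and an input mapped to $w$. Let $p\ge\max(1,|w|)$ be polynomial in the input length and such that $\exp_{h-1}(p)$ bounds time and space. Choose an even constant $t$ such that the words of $t$ bits name all tiles, possibly with repetitions. Put
\[
r=2p+t+2,\qquad K=2^{(\ell_h-t)/2}.
\]
The number $\ell_h$ is even. By \eqref{eq:growth}, $\ell_h\ge2\exp_{h-2}(p)+t+2$, and so $K\ge\exp_{h-1}(p)+2$.

Read a word of length $\ell_h$ as a tile, given by its first $t$ bits, followed by an \emph{address}. The address interleaves the binary digits of the two coordinates of a cell of $\mathbb{Z}_K^2$. A pair of words \emph{clashes} in either of two cases:
\begin{itemize}
\item the second cell is the right or upper neighbour of the first, and the tiles are incompatible in that direction;
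\item the first cell is $(i,0)$ with $i<|w|$, and its tile is not $w_i$.
\end{itemize}
An automaton $\mathsf{clash}$ of size polynomial in $|w|$ recognizes these pairs.

Program $B$ has two alternatives. It chooses $j\in\{2,\dots,h\}$, picks a level-$j$ node $x$, and calls $\test_j[\ne](x,x)$, where $\ne$ accepts pairs of distinct words. Or it picks level-$h$ nodes $x,y$ and calls $\test_h[\mathsf{clash}](x,y)$. If some node is ambiguous, then $B$ succeeds, by Lemma~\ref{lem:test} at the lowest level containing one. If none is, then all calls are correct. Hence $B$ fails exactly when no node is ambiguous and no pair of words carried at level $h$ clashes.

Program $A$ runs through all addresses, viewed as binary numbers. It picks a level-$h$ node with address $0$, repeatedly moves to a level-$h$ node with the next address, and exits at the last address. It verifies each of these conditions by $\test_h$ with a fixed automaton. If no node is ambiguous, then $A$ succeeds exactly when every address occurs in a word carried at level $h$.

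Suppose that $A$ succeeds and $B$ fails on some instance. Choosing one carried word for each address gives a $K$-tiling for $w$.

Conversely, given a $K$-tiling, take for each cell a disjoint copy of $\tree(v)$, where $v$ encodes the cell and its tile. Fill the finite attributes arbitrarily and leave all other relations empty. This is a legal instance: each $S_j$ with $j<h$ has only one outgoing edge, and $S_h$ has none. Values of $S_h$ outside these trees are childless and carry no word. By Lemma~\ref{lem:trees}, $A$ succeeds and $B$ fails on this instance.

The DAB of Lemma~\ref{lem:two} is therefore unsound if and only if the input is accepted. It is built in time $2^{O(h)}p^{O(1)}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
(a) If $\cat$ is part of the input, there are at most exponentially many labels. The bound of Lemma~\ref{lem:small} is then a tower of height $h+O(1)$ in the input size, which gives membership. Every language in \textsc{Tower} is decided in time $\exp_{e(n)}(1)$ for some elementary $e\ge1$. Apply the last reduction to a chain of tables of height $e(n)+1$. This takes elementary time.

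(b) The first claim was shown in the proof of the upper bounds. For the second, apply the last reduction to a single tile compatible with itself. The DAB is unsound. Every instance witnessing this has $K^2$ distinct level-$h$ nodes with children, hence at least $K^2$ rows.

(c) Soundness is the formula $\mathsf{AG}\,\mathsf{EF}\,\mathit{completed}$, so the lower bounds carry over. Our bisimulation preserves Boolean guards when $n$ includes the size of the formula, so it preserves CTL. Model checking CTL takes polynomial time on an explicit graph. It takes polynomial space when states have polynomial size and edges and atoms are decidable in polynomial space. \qed
\end{proof}

\subsection{Unbounded Repositories}

A \emph{VASS} is a finite automaton with counters that can be incremented and decremented but not tested for zero. We use two known results. First, reachability in VASS is \textsc{Ackermann}-complete \cite{LS19,CO21,Leroux21}. Second, if a configuration can reach one that is componentwise at least a given target, with the same control state, then it can do so by a run whose length is elementary in the sizes of the VASS and of the target \cite{Rackoff78}.

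\begin{proof}[of the upper bound in Theorem~\ref{thm:local}]
We reduce to finitely many instances, then describe the snapshots that cannot complete, and finally test whether one of them is reachable.

\emph{Finitely many instances.} Let $n$ be the input size and $m=6n$. Take two structures with $\bar c\sim\bar c$. Relate two snapshots if
\begin{itemize}
\item their control assignments agree;
\item the values $\bar x_1,\bar x_2$ of their case variables satisfy $\bar c\bar x_1\sim\bar c\bar x_2$;
\item for each repository relation, some bijection between the two multisets of tuples matches $\bar u_1$ with $\bar u_2$ only if $\bar c\bar u_1\sim\bar c\bar u_2$.
\end{itemize}
Nothing is required about how different tuples relate to each other. We check with Lemma~\ref{lem:game} that this is a bisimulation.

Gateways read only the case variables $\bar x$. An (L1) step is a first-order condition on $\bar x$, their new values $\bar x'$, and the inserted tuple. So it can be matched, and under multiset semantics the bijection extends to the new tuples.

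An (L2) step is the conjunction of a condition on $\bar x$ and an independent condition on the retrieved tuple and $\bar x'$. It is matched by retrieving the partner of that tuple. An (L3) step tests $\bar x$ and applies one definable function to each tuple, so partners remain partners.

By Lemma~\ref{lem:small}, it now suffices to decide soundness on a primitive recursive list of finite structures $J^\circ$, discarding those that violate $\Phi$.

\emph{Snapshots that cannot complete.} Over $J^\circ$, introduce one counter for each repository relation and each possible tuple. Keep the rest of the snapshot in the finite control. This gives a VASS extended with \emph{transfers}, which simultaneously move all units of each counter $u$ to a counter $\theta(u)$. Every run from the initial configuration has at most $n$ transfers.

Let $U_j$ be the set of configurations that can complete using at most $j$ transfers. It is upward closed. Suppose that its minimal elements have at most $d$ units in total. Transfers preserve the number of units, so the same bound holds for the minimal configurations that enter $U_j$ by one transfer. An ordinary step consumes at most one unit. So, by \cite{Rackoff78}, the minimal elements of $U_{j+1}$ are bounded elementarily in $d$ and the size of the VASS. The same result bounds those of $U_0$.

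Iterating $n$ times gives a primitive recursive bound $D$ for $U_n$. The minimal elements are found by searching the runs of bounded length. Membership in $U_n$ is unaffected by capping each counter at $D$. Hence the complement of $U_n$ is a computable finite union of \emph{boxes}. A box fixes the control state and requires each counter either to have a given value below $D$ or to be at least $D$. The DAB is unsound on $J^\circ$ if and only if one of these boxes is reachable.

\emph{Reachability.} To remove transfers, use $n+1$ copies of the counters, and record the current copy in the control. A transfer moves units one at a time from each $u$ in the current copy to $\theta(u)$ in the next, and then switches copies. Abandoned copies are never touched again. Thus all transfers were complete if and only if these copies are zero at the end.

Finally, choose a box for the current control state and subtract its least element from the current copy. Allow free decrements on the counters that the box leaves unbounded, and ask whether all counters can reach zero. An initial choice of $J^\circ$ combines everything into one VASS reachability instance of primitive recursive size. \qed
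\end{proof}

\inlinetitle{Lower bounds} The remaining reductions share one diagram. Let $A$ be a finite control graph whose edges carry local updates, and let $G$ be a union of Boolean queries, each consisting of one repository atom.

Implement $A$ as a subprocess that loops over a choice among its edges until the exit is reached. The location is kept in a case variable $\pc$. Each edge tests $\pc$ and assigns it a constant, in a second task if the edge is a conditional update. Attach to the subprocess an interrupting timer with an empty handler. Let normal termination lead to one last task, which has precondition $G$ and sets all case variables to $\nullv$.

This DAB is local. While the subprocess runs, the timer always offers completion, even if the chosen edge is blocked. Hence
\begin{quote}
$(\ast)$ the DAB is unsound if and only if $A$ can reach its exit with $G$ false.
\end{quote}

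\begin{proof}[of the lower bounds in Theorem~\ref{thm:local}]
For \textsc{Ackermann}-hardness, let $A$ simulate a VASS, representing each unit of counter $i$ by a tuple $\rel{Tok}(i)$. Let $G$ be $\exists y\,\rel{Tok}(y)$. By $(\ast)$, unsoundness expresses that the final state is reachable with all counters zero. The catalog is not used, and \textsc{Ackermann} is closed under complement.

(a) The DABs of Lemma~\ref{lem:two} are local, so Theorem~\ref{thm:bounded}(c) applies.

(b) Simulate a two-counter machine in the same way. As in \cite{DFS98}, replace a zero test on counter $i$ by a transfer: a conditional update rewrites every $\rel{Tok}(i)$ to $\rel{Tok}(\texttt{junk})$. Such tuples are never deleted. So $\rel{Tok}$ is empty at the exit exactly when the run was a correct halting run.

(c) We simulate a two-counter machine using the unary relations $\rel{Pool}$, $\rel{Cnt}_i$, $\rel{Cur}_i$, $\rel{Open}_i$ and the binary relations $\rel{Tok}_i$, for $i=1,2$. All attributes are strings, and keys are whole tuples. The zero tests on counter $i$ cut the run into \emph{epochs}. Each epoch has a name, and each unit of the counter is tagged with the name of the epoch that created it. Locality forbids comparing this tag with the current name. We let set insertion make the comparison instead.

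First, $A$ inserts arbitrarily many strings into $\rel{Pool}$. It never inserts there again, so the values later taken from $\rel{Pool}$ are pairwise distinct. It then opens an epoch for each counter and simulates the machine with these operations.
\begin{description}
\item[Open:] delete some $e$ from $\rel{Pool}$, and insert $e$ into $\rel{Cur}_i$ and $\rel{Open}_i$.
\item[Close:] delete the value in $\rel{Cur}_i$, and delete some value from $\rel{Open}_i$.
\item[Increment:] move some value from $\rel{Pool}$ to $\rel{Cnt}_i$. Then read $e$ from $\rel{Cur}_i$, and insert $(e,z)$ into $\rel{Tok}_i$ for an arbitrary string $z$.
\item[Decrement:] delete some value from $\rel{Cnt}_i$. Then delete some $(e,z)$ from $\rel{Tok}_i$, and insert $e$ into $\rel{Open}_i$.
\item[Zero test:] close the epoch of counter $i$ and open a new one.
\end{description}
In the final state, $A$ closes both epochs and exits. Each operation is a sequence of (L1) and (L2) tasks, since no value has to survive a later retrieval. The guard $G$ says that some $\rel{Cnt}_i$ or $\rel{Open}_i$ is nonempty.

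If the machine halts, simulate it with a large enough pool and fresh strings $z$. During the epoch named $e$, all tuples of $\rel{Tok}_i$ have tag $e$. By set semantics, $\rel{Open}_i$ remains $\{e\}$ until the epoch closes. So $G$ is false at the exit.

Conversely, suppose that $G$ is false at the exit, and fix $i$. Every increment adds a new value to $\rel{Cnt}_i$, which ends empty. So there are as many decrements as increments. Every decrement removes a tuple from $\rel{Tok}_i$. Hence every increment added a new tuple, $|\rel{Tok}_i|$ equals the counter value after each operation, and $\rel{Tok}_i$ ends empty.

Let $e_1,\dots,e_s$ be the epoch names, in order. They are distinct and all enter $\rel{Open}_i$. This relation undergoes exactly $s$ deletions and ends empty. So each name is deleted exactly once and is not inserted afterwards. At the $j$-th closing, only $e_1,\dots,e_j$ have been inserted. By induction on $j$, this closing deletes $e_j$.

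Now suppose that $\rel{Tok}_i$ contains a tuple at the $j$-th closing. Its tag is some $e_{j'}$ with $j'\le j$. Since $\rel{Tok}_i$ ends empty, a later decrement deletes this tuple and inserts $e_{j'}$ into $\rel{Open}_i$ again, a contradiction. So the counter is zero at every closing, and the machine halts. By $(\ast)$, the DAB is unsound if and only if the machine halts. \qed
\end{proof}

\section{Conclusion and Discussion}

We have determined how far the decidability results of \cite{DAB} extend from safety to the option to complete. With a bounded repository, acyclicity of the catalog must be strengthened to the forest condition, and the height of the forest then fixes the complexity. With an unbounded local repository, decidability holds over forests under multiset insertion and non-iterated conditional updates, and none of these conditions can be dropped.

For verification tools, Theorem~\ref{thm:bounded}(c) is a limit on every method. Over a non-forest catalog, no effective proof system can establish the soundness of exactly the sound DABs. Over forests, Corollary~\ref{cor}(b) says how large the test instances must be before their inspection proves soundness.

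Some questions remain open. The lower bounds in Theorem~\ref{thm:bounded}(b) and (c) use disequalities, and those in (b) use a growing number of variables. We do not know the classification when either is restricted. Under set insertion, our undecidability proof uses binary repository relations, and we have not classified individual repository schemas. Finally, we have considered a single case and no arithmetic.

\end{document}
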